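# Privacy risk for non-reversible Langevin dynamics without mixing assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics with anisotropic or state-dependent noise are in general not reversible, and on a non-convex loss their mixing time can be exponential in the inverse temperature $\beta$. We show that their privacy loss is nevertheless polynomial in $\beta$, uniformly in time. Suppose the drifts and diffusion matrices of two elliptic SDEs on the $d$-dimensional torus differ by $\Delta$. Then their invariant densities agree up to a factor $\exp(C\beta^d\Delta)$, and their laws at every fixed time are within Hellinger distance $C\beta^{3d/2}(\log\beta)\Delta$. We also obtain a time-uniform relative entropy bound and pure differential privacy. No convexity, log-Sobolev inequality or spectral gap is assumed. Both exponents are optimal, already for gradient drifts. The exponent $d$ is attained for every constant covariance that is not a multiple of the identity, whereas constant isotropic noise gives the exponent 1. The exponent $3d/2$ shows that an intermediate iterate can leak much more than the equilibrium.

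## 1 Introduction

A trained model can reveal whether a particular record was used to train it (Shokri et al., 2017). Differential privacy (DP) limits how reliably any attack can do this (Dwork & Roth, 2014). When only the final parameters are published, one hopes for a guarantee that does not deteriorate with the length of training. The model case is the exponential mechanism (McSherry & Talwar, 2007). A sample from a Gibbs measure is private, however rugged the loss and however slowly a sampler reaches it. We ask what remains of this guarantee when the training dynamics have no Gibbs structure.

### 1.1 Motivation

We study the stochastic differential equation (SDE)
$$d\mathbf x_t=\mathbf b(\mathbf x_t)\,dt+\beta^{-1/2}\Sigma^{1/2}(\mathbf x_t)\,dW_t, \tag{1}$$
where both $\mathbf b$ and $\Sigma$ may depend on the data. With $\mathbf b=-\nabla f$, it models gradient descent with deliberately shaped noise, as well as the diffusion approximation of stochastic gradient descent (SGD).

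Borovykh et al. (2023) bound the relative entropy between two such SDEs by a time integral. They make the bound uniform in time for strongly convex losses and isotropic noise, using a log-Sobolev inequality (LSI), and leave the general anisotropic case open. There are two obstacles. The invariant measure of (1) is unknown. Moreover, on a non-convex loss the LSI constant and the mixing time can be of order $e^{c\beta}$, and a bound obtained from them needs exponentially many records to be informative.

### 1.2 Contribution

We prove stability bounds for (1) that do not involve the mixing time. For $n$ records they give the following.

| Released state | Quantity | Upper bound | Power of $\beta$ |
|---|---|---|---|
| Equilibrium, or exponential random time | pure DP parameter | $C\beta^d/n$ | optimal |
| Any fixed time | membership advantage | $C\beta^{3d/2}\log\beta/n$ | optimal |
| Any fixed time $t\ge1/\beta$ | pure DP parameter | $C\beta^{5d+12}/n$ | not optimised |

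The second bound has a relative entropy version and extends to dissipative dynamics on $\mathbb R^d$. The lower bounds in Section 4 show that anisotropy has a cost. Adding any fixed amount of noise in one direction to isotropic dynamics raises the worst-case privacy loss at equilibrium from $O(\beta/n)$ to $\beta^{d-o(1)}/n$.

The upper bounds come from one argument. We plot the values of a solution of the backward equation in the plane and take their convex hull. Harnack's inequality limits the range of directions in which a single cell of side $1/\beta$ can support this hull, and there are only about $\beta^d$ cells.

**Related work:** Time-uniform privacy under convexity is due to Chourasia et al. (2021) and Altschuler & Talwar (2022). Asoodeh & Diaz (2023) and Bertazzi et al. (2025) allow non-convex losses with isotropic injected noise. Harel et al. (2025) prove time-independent generalisation bounds, and Mustafi & Mukherjee (2026) prove pure DP for spherical Hellinger–Kantorovich flows. Both rely on a Gibbs-type invariant measure. For general drifts, the estimates of Bogachev et al. (2014, 2016) and Eberle & Zimmer (2019) grow with time or depend on a functional inequality or contraction rate. Gao et al. (2022, 2024) bound the stationary response of one-dimensional and of homogeneous diffusions.

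The closest results concern Markov chains with $N$ states. A relative change $\Delta$ in the rates changes each stationary probability by a factor $e^{O(N\Delta)}$, whatever the mixing time (Hellman & Cover, 1970; O'Cinneide, 1993; Owen & Horowitz, 2023). Theorem 2.2 is a counterpart for diffusions. We know of no counterpart of the fixed-time Theorem 2.4, even for finite non-reversible chains. The use of a convex hull comes from Dmitriev & Dynkin (1946), who studied eigenvalues of stochastic matrices this way. Our examples use the ratchet effect (Reimann, 2002) and the position-dependent temperature of Landauer (1975).

**Notation and conventions:** We write $KL$ for relative entropy and $TV(p,p')=\frac12\|p-p'\|_1$. Constants $c,C>0$ depend only on $d$ and on the constant $\Lambda$ below. Inequalities between integral operators refer to their kernels. Functions on a torus are identified with periodic functions on $\mathbb R^d$.

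## 2 Time-uniform bounds between two SDEs

Let $\mathbf x_t,\mathbf x'_t$ solve (1) on $\mathbb R^d/\mathbb Z^d$ with coefficients $(\mathbf b,\Sigma)$ and $(\mathbf b',\Sigma')$. They share an arbitrary initial law and the parameter $\beta\ge2$. Denote their densities by $p_t,p'_t$ and their invariant densities by $\pi,\pi'$. Set
$$\|(\mathbf b,\Sigma)\|_\beta=\sup\big(|\mathbf b|+|\Sigma|+\beta^{-1}|\nabla\mathbf b|+\beta^{-1}|\nabla\Sigma|\big),\qquad \Delta=\|(\mathbf b-\mathbf b',\Sigma-\Sigma')\|_\beta .$$

**Assumption 1.** Both pairs of coefficients are smooth and have $\|\cdot\|_\beta$-norm at most $\Lambda$, and $\Sigma,\Sigma'\succeq\Lambda^{-1}I$.

The proofs use the rescaled process $\beta\mathbf x_{t/\beta}$. It lives on a torus of side $\beta$ and volume $N=\beta^d$, which we divide into at most $CN$ cubes of side at most 1, called *cells*. Its generator $L=A:D^2+b\cdot\nabla$ is uniformly elliptic, with coefficients bounded in $C^1$ independently of $\beta$.

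Put $E=(L'-L)/\Delta$ and $L_z=L+zE$, so that $L'=L_\Delta$. Write $P_t=e^{tL}$ and $R_\lambda=(\lambda-L)^{-1}$. A superscript $z$ refers to $L_z$, and a dot denotes $\partial_z$ at $z=0$. Assumption 1 is convex, so a bound on a derivative can be integrated from $L$ to $L'$. For small real $z$, the operator $L_z$ satisfies the assumption with a larger $\Lambda$.

We use four classical estimates, in which $0\le\lambda\le1$.

**(E1)** If $v\ge0$ on $B_4$, then $\sup_{B_1}v\le C_H\big(\inf_{B_1}v+\|(\lambda-L)v\|_{L^{2d}(B_4)}\big)$ (Gilbarg & Trudinger, 2001, Theorems 9.20 and 9.22).

**(E2)** $\|D^2u\|_{L^{2d}(B_1)}+\|\nabla u\|_{L^\infty(B_1)}\le C\big(\|u\|_{L^\infty(B_2)}+\|Lu\|_{L^{2d}(B_2)}\big)$ (ibid., Theorem 9.11, and Sobolev embedding).

**(E3)** The heat kernel killed outside $B_2$ is at least $c$ on $B_1\times B_1$ for $1\le t\le2$ (Aronson, 1968). Hence, in the Green representation
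$$u(x)=\int_{\partial B_2(x)}u\,d\omega+\int_{B_2(x)}G\,(\lambda-L)u,$$
we have $G\ge c$ on $B_1(x)$. Also $\int G|F|\le C\|F\|_{L^{2d}(B_2(x))}$ (Gilbarg & Trudinger, 2001, Theorem 9.1). The measure $\omega$ is nonnegative, and has mass one if $\lambda=0$.

**(E4)** On $\mathbb R^d$, the heat kernel of $L_z$ is holomorphic for complex $|z|\le c$, and
$$|p^z_t(x,y)|\le Ct^{-d/2}e^{Ct-c|x-y|^2/t},\qquad p_t(x,y)\ge ct^{-d/2}e^{-Ct-C|x-y|^2/t}$$
(Friedman, 1964, Chapter 9; Aronson, 1968).

By (E4) and Cauchy's estimate, there is a constant $\kappa$ such that
$$|\dot P_\tau|\le CP_s\qquad(0<\tau\le1,\ \ \kappa\tau\le s\le2\kappa\tau). \tag{2}$$
Integrating the lower bound over $t-|x-y|\in[1,2]$ shows that the kernel of $R_2$ on $\mathbb R^d$ is at least $ce^{-K|x-y|}$, for a constant $K$. Enlarge $K$ so that $e^K\ge2C_H$, and define
$$|u|_x=\sup_y e^{-K|y-x|}|u(y)|,\qquad \|F\|_x=\sup_y e^{-K|y-x|}\|F\|_{L^{2d}(B_1(y))}.$$
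Moving $x$ within a cell changes $|u|_x$, $\|F\|_x$ and $|u-u(x)|_x$ by bounded factors. The following lemma restates the local estimates in these norms.

**Lemma 2.1.** Let $u,v\in W^{2,2d}$ be periodic and let $0\le\lambda\le1$.

(a) $\|Eu\|_x+|\nabla u|_x\le C\big(|u-u(x)|_x+\|Lu\|_x\big)$.

(b) If $v\ge0$ and $v(x)=0$, then $|v|_x\le C\|(\lambda-L)v\|_x$. If moreover $(\lambda-L)v=S+F$ with $S\ge0$, then $\int_{B_1(x)}S\le C\|F\|_x$.

*Proof.* For (a), apply (E2) to $u-u(x)$ around every point.

For (b), join $x$ to $y$ by $k=\lceil|y-x|\rceil$ equal steps. Iterating (E1) gives
$$v(y)\le C\|(\lambda-L)v\|_x\sum_{j\le k}C_H^{k-j}e^{Kj}\le Ce^{Kk}\|(\lambda-L)v\|_x .$$
The last claim follows from (E3), since $0=v(x)\ge\int G(S+F)$. ∎

We first treat the equilibrium and random stopping times.

**Theorem 2.2.** Let Assumption 1 hold, and let $\tau$ be an independent exponential time with mean at least $1/\beta$. Then, for every Borel set $B$,
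$$\mathbb P(\mathbf x_\tau\in B)\le e^{C\beta^d\Delta}\,\mathbb P(\mathbf x'_\tau\in B).$$
Moreover $\|\log(\pi/\pi')\|_\infty\le C\beta^d\Delta$.

*Proof.* It suffices to show, for continuous $\psi\ge0$, that
$$|\dot R_\lambda\psi|\le CN\,R_\lambda\psi\qquad(0<\lambda\le1). \tag{3}$$
Integration in $z$ then gives the first claim, and $\lambda\to0$ gives the second.

*Step 1.* Assume that $\psi>0$ and $\psi(y)\le Ce^{K|y-x|}\psi(x)$ for all $x,y$. Let $\phi=R_\lambda\psi$, so that $(\lambda-L)\dot\phi=E\phi$. Define the decreasing function
$$M(\sigma)=\max(\dot\phi-\sigma\phi).$$
Suppose $0\le\sigma<\sigma'$, $M(\sigma')\ge0$, and the two maxima are attained at points $x,x'$ of the same cell. We claim that $\delta=\sigma'-\sigma$ is at most $C$.

The function $v=M(\sigma)-\dot\phi+\sigma\phi$ is nonnegative and vanishes at $x$, and
$$(\lambda-L)v=\lambda M(\sigma)+\sigma\psi-E\phi .$$
The two parts of Lemma 2.1(b) give
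$$\lambda M(\sigma)+\sigma\psi(x)+|v|_x\le C\|E\phi\|_x .$$
The same holds for $\sigma'$ and its function $v'$. Observe that $v'-v-\delta\phi$ is constant, that $\delta\le\sigma'$, and that $\delta\phi(x')\le M(\sigma)-M(\sigma')\le M(\sigma)$. Therefore
$$\delta Y\le C\|E\phi\|_x,\qquad Y:=|\phi-\phi(x)|_x+\lambda\phi(x')+\psi(x)>0 .$$
Since $L\phi=\lambda\phi-\psi$, Lemma 2.1(a) gives $\|E\phi\|_x\le CY$. This proves the claim.

The interval $\{\sigma\ge0:M(\sigma)\ge0\}$ is thus covered by $CN$ sets of diameter at most $C$, one for each cell. Hence $\dot\phi\le CN\phi$. Replacing $E$ by $-E$ gives (3).

*Step 2.* For general $\psi\ge0$, not identically zero, let $\tilde\psi=e^{-K|\cdot|}*\psi$. By (E4) and the choice of $K$, we have $P_1\psi\le C\tilde\psi$ and $\tilde\psi\le CR_2\psi$. Step 1 applies to $\tilde\psi$ and to $\tilde\psi+P_1\psi$. Since $R_\lambda R_2\le R_\lambda$, it gives $|\dot R_\lambda P_1\psi|\le CNR_\lambda\psi$.

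Splitting the time integral for $R_\lambda$ at 1 and differentiating gives
$$\dot R_\lambda=\int_0^1e^{-\lambda s}\dot P_s\,ds+e^{-\lambda}R_\lambda\dot P_1+e^{-\lambda}\dot R_\lambda P_1 .$$
By (2), the first two terms are at most $CR_\lambda$ in absolute value. This proves (3). ∎

To reach a fixed time we need the resolvent for complex $\lambda$ and complex $z$.

**Proposition 2.3.** There is $c_0>0$ with the following property. Let $\zeta=c_0N^{-3/2}$, $|z|\le\zeta$, $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$. Then every complex periodic $\phi\in W^{2,2d}$ satisfies
$$\zeta|\lambda|\,\|\phi\|_\infty\le\|(\lambda-L_z)\phi\|_\infty .$$

*Proof.* Write $\mu=|\lambda|$. Suppose that $\|\phi\|_\infty=1$ and $\|(\lambda-L_z)\phi\|_\infty\le\zeta\mu$. We derive a contradiction for small $c_0$. The constants below do not depend on $c_0$.

Let $a(x)=|\phi-\phi(x)|_x\le2$, and assume for now that $\mu\le1$. Lemma 2.1(a) gives $\|E\phi\|_x\le C(a(x)+\mu+\zeta\|E\phi\|_x)$. Absorbing the last term, we find
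$$L\phi=\lambda\phi+F,\qquad \|F\|_x\le C\zeta\big(a(x)+\mu\big),\qquad|\nabla\phi|\le C. \tag{4}$$

*Step 1: $\mu\le C\zeta$.* We may assume $\mu\ge\zeta$. After multiplying $\phi$ by a constant of modulus one, $\phi(x)=1$ at some point $x$. The function $v=1-\operatorname{Re}\phi$ satisfies $2v\ge|\phi-1|^2$, and
$$-Lv=\operatorname{Re}\lambda+F_1,\qquad \|F_1\|_x\le C\mu\big(a(x)+\mu\big).$$
Lemma 2.1(b) gives first $\operatorname{Re}\lambda\le C\|F_1\|_x$, and then $a(x)^2\le2|v|_x\le C\mu(a(x)+\mu)$. Thus $a(x)\le C\mu$, and so $\|F\|_x\le C\zeta\mu$.

Next apply Lemma 2.1(b) to $1-|\phi|^2$, for which
$$-L(1-|\phi|^2)=2(\operatorname{Re}\lambda)|\phi|^2+2A\nabla\phi\cdot\nabla\bar\phi+2\operatorname{Re}(\bar\phi F).$$
This gives $\int_{B_1(x)}|\nabla\phi|^2\le C\zeta\mu$. Test (4) against a fixed bump function supported where $|\phi-1|\le1/2$, and integrate by parts once. We get $\mu\le C\sqrt{\zeta\mu}+C\zeta\mu$, hence $\mu\le C\zeta$.

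This step did not use the size of the torus. If $\mu>1$, dilating space by $\sqrt\mu$ preserves the bounds on $L$ and $E$ and reduces to $\mu=1$, which has just been excluded.

*Step 2: the support function.* Write $\lambda=\mu e^{i\alpha}$. By conjugation we may assume $0\le\alpha\le\pi/2$. Let
$$h(\theta)=\max_x\operatorname{Re}\big(e^{-i\theta}\phi(x)\big).$$
Then $h$ is Lipschitz, $h''\ge-1$ in the sense of distributions, and $\int_0^{2\pi}h\ge0$. We only consider angles where $h$ is differentiable. At such an angle every maximiser $x_\theta$ satisfies $e^{-i\theta}\phi(x_\theta)=h+ih'$. Put
$$q=h\cos\alpha-h'\sin\alpha,\qquad I=\int_0^{2\pi}q_+ .$$
We have $|q|\le1$, $q'\le2$ and $\int q\ge0$. Consequently
$$\sup q_+\le2\sqrt I,\qquad\int|q|\le2I. \tag{5}$$

The function $v_\theta=h(\theta)-\operatorname{Re}(e^{-i\theta}\phi)\ge0$ vanishes at $x_\theta$. By (4) and Step 1, $-Lv_\theta=\mu q(\theta)+F_\theta$ with $\|F_\theta\|_{x_\theta}\le C\zeta(a(x_\theta)+\mu)$. Lemma 2.1(b) gives
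$$\mu q_+(\theta)\le C\zeta\big(a(x_\theta)+\mu\big),\qquad |v_\theta|_{x_\theta}\le C\mu|q(\theta)|+C\zeta\big(a(x_\theta)+\mu\big). \tag{6}$$

Partition the angles into measurable sets $\Theta_Q$, indexed by the cells, so that each $\theta\in\Theta_Q$ has a maximiser in $Q$. Let $\delta_Q$ be the measure of $\Theta_Q$, let $\bar q_Q$ be the mean of $|q|$ over it, and let $a_Q$ be the value of $a$ at the centre of $Q$. Call $Q$ *wide* if $\delta_Q\ge K_1\zeta$, where $K_1$ is a large constant.

Let $Q$ be wide. By Markov's inequality, $\Theta_Q$ contains two angles $\theta,\theta'$ with $|q|\le2\bar q_Q$ whose distance lies between $\delta_Q/10$ and $\pi/2$. The increments of $v_\theta$ and $v_{\theta'}$ determine those of $\phi$, so $\delta_Qa_Q\le C(|v_\theta|_{x_\theta}+|v_{\theta'}|_{x_{\theta'}})$. Using (6) and absorbing the term $C\zeta a_Q$, we obtain
$$\delta_Qa_Q\le C\mu(\bar q_Q+\zeta). \tag{7}$$
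Insert this in the first inequality of (6). If $K_1$ is large enough,
$$\int_{\Theta_Q}q_+\le C\zeta(\bar q_Q+\zeta+\delta_Q)\le\frac18\int_{\Theta_Q}|q|+C\zeta\delta_Q .$$
The other cells account for angles of total measure at most $C\zeta N$. Summing and using (5) gives $I\le I/4+C\zeta+C\zeta N\sqrt I$. Hence
$$I\le C(\zeta+\zeta^2N^2)\le Cc_0/N. \tag{8}$$

*Step 3: counting cells.* At an angle where $h=1$ we have $h'=0$, so (5) gives $\cos\alpha\le2\sqrt I$. It follows that $\int|h'|\le C\sqrt I$. For small $c_0$ this implies $h\ge1/2$ everywhere, and so $|\phi(x_\theta)|\ge1/2$.

Apply the representation (E3) for the operator $-L$ to $\phi$ at $x_\theta$, and use (4). This gives $\mu\le C(a(x_\theta)+\zeta\mu)$. Thus $a_Q\ge c\mu$ for every wide cell, and (7) becomes $\delta_Q\le C(\bar q_Q+\zeta)$. By (5) and (8),
$$\sum_{Q\text{ wide}}\delta_Q^2\le C(I+\zeta)\le Cc_0/N .$$
But the wide cells account for angles of total measure at least $\pi$, so the left side is at least $c/N$ by Cauchy–Schwarz. This is impossible for small $c_0$. ∎

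We can now prove the main result.

**Theorem 2.4.** Let Assumption 1 hold.

(i) For every $t>0$, $\ \|\sqrt{p_t}-\sqrt{p'_t}\|_2\le C\beta^{3d/2}(\log\beta)\,\Delta$.

(ii) For every $t\ge1/\beta$, $\ \|\log(p_t/p'_t)\|_\infty\le C\beta^{5d+12}\Delta$.

(iii) If $\beta^{3d/2}(\log\beta)\Delta\le c$, then for every $t\ge1/\beta$,
$$KL(p_t\|p'_t)\le C\beta^{3d}(\log\beta)^4\Delta^2 .$$

*Proof of (i).* The operator $\lambda-L_z:W^{2,2d}\to L^{2d}$ is Fredholm of index zero. Proposition 2.3 therefore gives $\|R^z_\lambda\|\le1/(\zeta|\lambda|)$ on continuous functions, for $\operatorname{Re}\lambda\ge0$ and $\lambda\ne0$. A Neumann series extends this, up to a constant, to $|\arg\lambda|\le\pi/2+\zeta/4$. The contour formula for the semigroup then gives $\|P^z_t\|\le C\zeta^{-2}$ for all $t$ and all $|z|\le\zeta$.

We use the two-constants theorem (Ransford, 1995) on half-discs. If $\varphi$ is subharmonic on $|z|<r$ and $H\ge0$, then
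$$\varphi\le H\text{ on the disc and }\varphi\le0\text{ on }(-r,r)\quad\Longrightarrow\quad\varphi(z)\le CH|z|/r. \tag{9}$$
Apply this to $\log\|p^z_t\|_1$, which vanishes for real $z$. For every initial law we get
$$\|p_t^z\|_1\le C\quad\text{for }|z|\le4\rho,\qquad\rho:=\frac{c}{N^{3/2}\log N}. \tag{10}$$
By Cauchy's formula, $m(y)=\sup_{|z|\le2\rho}|p_t^z(y)|$ satisfies $\int m\le C$.

Fix $y$ and put $F(z)=p^z_t(y)$. On $[-3\rho/2,3\rho/2]$ we have $F\ge0$ and $|F''|\le Cm/\rho^2$. As in Glaeser (1963), expand the inequalities $F(u\pm\eta)\ge0$ with $\eta=\frac\rho2\sqrt{F(u)/m}$. This gives $|F'(u)|\le C\sqrt{F(u)m}/\rho$ for $|u|\le\rho$. Hence, if $\Delta\le\rho$,
$$\big(\sqrt{p_t(y)}-\sqrt{p'_t(y)}\big)^2\le C(\Delta/\rho)^2m(y). \tag{11}$$
Integrating proves (i) in this case. For $\Delta>\rho$ the claim is trivial. ∎

Parts (ii) and (iii) are proved in Appendix A.1. The next corollary, proved in Appendix A.2, covers dissipative dynamics on the whole space.

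**Corollary 2.5.** Consider two SDEs (1) on $\mathbb R^d$ with smooth coefficients and a common initial law supported in $B_\Lambda$. Suppose that each satisfies
$$\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\quad |\nabla\mathbf b|+|\nabla\Sigma|\le\Lambda\beta,\quad|\mathbf b(\mathbf x)|\le\Lambda(1+|\mathbf x|),\quad\langle\mathbf b(\mathbf x),\mathbf x\rangle\le\Lambda-|\mathbf x|^2/\Lambda .$$
Then $\sup_tTV(p_t,p'_t)\le C\beta^{3d/2}(\log\beta)\Delta+Ce^{-\beta}$.

### 2.1 Comparison with the Gibbs case

If $\mathbf b=-\nabla f$, $\mathbf b'=-\nabla f'$ and $\Sigma=\Sigma'=I$, then $\pi\propto e^{-2\beta f}$ and
$$\|\log(\pi/\pi')\|_\infty\le2\beta\operatorname{osc}(f-f')\le C\beta\Delta. \tag{12}$$
In rescaled units, $\beta$ is the side of the torus and $\beta^d$ is its volume. Theorem 2.2 therefore extends (12) to all dynamics satisfying Assumption 1, with the volume in place of the diameter.

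## 3 From stability to privacy risk

Let $f=\frac1n\sum_if_i$, where $f_i$ is the smooth loss of the $i$-th record and $|\nabla f_i|+\beta^{-1}|D^2f_i|\le\Lambda$. Take $\mathbf b=-\nabla f$. The diffusion matrix may be any data-independent $\Sigma_0(\mathbf x)$ allowed by Assumption 1. It may also include the SGD covariance:
$$\Sigma=\Sigma_0+\frac1n\sum_i\nabla f_i\nabla f_i^T-\nabla f\nabla f^T .$$
In both cases Assumption 1 holds with a larger constant, and replacing one record gives $\Delta\le C/n$.

### 3.1 Membership inference

An attacker who knows all other records has optimal advantage $TV(p_t,p'_t)$. By Theorem 2.4(i), this is at most $C\beta^{3d/2}\log\beta/n$ at every training time.

### 3.2 Pure differential privacy

By Theorem 2.2, releasing the state at equilibrium, or at an unpublished exponential time of mean at least $1/\beta$, is $(\epsilon,0)$-DP with $\epsilon=C\beta^d/n$. By Theorem 2.4(ii), releasing it at any public time $t\ge1/\beta$ is $(\epsilon,0)$-DP with $\epsilon=C\beta^{5d+12}/n$. Neither statement needs the LSI or the Lipschitz privacy loss that Borovykh et al. (2023) use to pass from relative entropy to DP.

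## 4 Anisotropic and multiplicative noise can increase the privacy risk

The next two theorems show that the exponents $d$ and $3d/2$ cannot be lowered. Their proofs are in Appendices A.3–A.5.

**Theorem 4.1.** Let $d\ge2$, and let $\Sigma=\Sigma'$ be any constant positive definite matrix that is not a multiple of $I$. There are $\Lambda$ and $C$, depending on $\Sigma$, such that for all large $\beta$ there exist gradient drifts satisfying Assumption 1 with
$$\Delta\le C\beta^{-d}(\log\beta)^{2d},\qquad TV(\pi,\pi')\ge0.9 .$$

**Theorem 4.2.** Let $d\ge2$. There are $\Lambda$ and $C$ such that for all large $\beta$ the following exist: gradient drifts and a common state-dependent scalar diffusion matrix satisfying Assumption 1, an initial point, and a time $t\ge1/\beta$, with
$$\Delta\le C\beta^{-3d/2}(\log\beta)^{3d},\qquad TV(p_t,p'_t)\ge0.9 .$$

Whenever $n\Delta\le1$, these pairs come from adjacent datasets. Give every record the loss $f$, and replace one of them by $f+n(f'-f)$. For smaller perturbations, subdivide the segment between the two drifts. The triangle and Pinsker inequalities then show that Theorem 2.2 and Theorem 2.4(i) and (iii) are sharp up to powers of $\log\beta$.

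Theorem 4.1 applies to $\Sigma=I+\eta e_1e_1^T$ for every $\eta>0$. For the same two losses, (12) shows that the smaller covariance $I$ gives a privacy loss tending to zero. Adding independent noise during training can therefore destroy the privacy of the final state.

## 5 Discussion on what governs the privacy loss

**Stopping time.** For the pair in Theorem 4.2, Theorem 2.2 gives $\epsilon\le\beta^{-d/2+o(1)}$ at equilibrium and at exponential times. Yet one deterministic time reveals the record. The example is a clock whose period depends on the record, and hiding the stopping time prevents the attacker from reading it.

**Curvature.** The examples have Hessians of order $\beta$, but the dependence on dimension persists for bounded Hessians. Apply Theorem 4.1 with parameter $\sqrt\beta$ and slow time by the factor $\sqrt\beta$. This gives losses with bounded Hessians at inverse temperature $\beta$, and the attack succeeds up to $n=\beta^{d/2-o(1)}$.

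## 6 Conclusion

In fixed dimension, the privacy loss of elliptic Langevin dynamics is polynomial in the inverse temperature at all times, whatever the mixing time. The optimal exponent is $d$ at equilibrium, and $3d/2$ for membership inference at a fixed time. Our results concern continuous time, and we have not tracked how the constants depend on $d$. We do not know the optimal exponent for pure DP at a fixed time, nor whether a constant anisotropic covariance attains $3d/2$.

## References

- Altschuler, J. M. and Talwar, K. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
- Aronson, D. G. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.
- Asoodeh, S. and Diaz, M. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- Bertazzi, A., Johnston, T., Roberts, G. O. and Durmus, A. Differential privacy guarantees of Markov chain Monte Carlo algorithms. arXiv:2502.17150, 2025.
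- Bogachev, V. I., Kirillov, A. I. and Shaposhnikov, S. V. The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker–Planck–Kolmogorov equations. *Math. Notes* 96, 2014.
- Bogachev, V. I., Röckner, M. and Shaposhnikov, S. V. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271, 2016.
- Borovykh, A., Kantas, N., Parpas, P. and Pavliotis, G. Privacy risk for anisotropic Langevin dynamics using relative entropy bounds. arXiv:2302.00766, 2023.
- Chourasia, R., Ye, J. and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- Dmitriev, N. and Dynkin, E. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.
- Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
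- Eberle, A. and Zimmer, R. Sticky couplings of multidimensional diffusions with different drifts. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 2019.
- Friedman, A. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
- Gao, Q., Chun, H.-M. and Horowitz, J. M. Thermodynamic constraints on the nonequilibrium response of one-dimensional diffusions. *Phys. Rev. E* 105, 2022.
- Gao, Q., Chun, H.-M. and Horowitz, J. M. Thermodynamic constraints on kinetic perturbations of homogeneous driven diffusions. *Europhys. Lett.* 146, 2024.
- Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Glaeser, G. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 1963.
- Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
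- Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N. and Soudry, D. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.
- Hellman, M. E. and Cover, T. M. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.
- Landauer, R. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A* 12, 1975.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Mustafi, A. and Mukherjee, S. On the stability of spherical Hellinger–Kantorovich flows and their implications for differential privacy. arXiv:2605.23879, 2026.
- O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.
- Owen, J. A. and Horowitz, J. M. Size limits the sensitivity of kinetic schemes. *Nat. Commun.* 14, 2023.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
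- Reimann, P. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.
- Shokri, R., Stronati, M., Song, C. and Shmatikov, V. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

## Appendix A. Proofs and auxiliary results

### A.1 Proof of Theorem 2.4(ii) and (iii)

Put $T=1/\rho$ and $H=C\beta^2$. By (E4) and the semigroup property, the heat kernel on the rescaled torus satisfies
$$e^{-H}\le p_t(x,y)\le C\qquad(t\ge1/4).$$

*A Harnack inequality in time.* With $\nu=c/(TH)$, we claim that
$$p_s(x,y)\le CH\,p_{s+\sigma}(x,y)\qquad(s\ge1/2,\ \ |\sigma|\le\nu s). \tag{13}$$
Write $s=k\tau+1/4$ with $k=\lceil CH\rceil$. Part (i), applied to $L$ and $(1+\sigma/\tau)L$, shows that $P_\tau(x,\cdot)$ and $P_{\tau+\sigma}(x,\cdot)$ are within $1/2$ in total variation. Thus $P_\tau=Q+S$, where $0\le Q\le P_{\tau+\sigma}$, $S\ge0$ and $S1\le1/2$. Therefore
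$$P_\tau^k=S^k+\sum_{j<k}S^jQP_\tau^{k-1-j}\le S^k+kP_{k\tau+\sigma}.$$
Multiplying on the right by $P_{1/4}$ gives $p_s\le C2^{-k}+kp_{s+\sigma}$. The first term is at most $p_s/2$, which proves (13).

*Proof of (ii).* We next claim that, for every $\tau>0$ and $\lambda=1/\tau$,
$$|\dot P_\tau|\le CT^2H^3\,\lambda R_\lambda. \tag{14}$$
For $\tau\le1$ this follows by averaging (2) over $s$.

Let $\tau\ge1$, and let $z\in[-\rho,\rho]$ be real. Averaging (13) over $\sigma$, and then using the integrated form of (3), gives
$$p^z_\tau(x,y)\le CH\nu^{-1}\lambda R^z_\lambda(x,y)\le CTH^2\,\lambda R_\lambda(x,y)=:\mathcal M .$$
In particular $\mathcal M\ge e^{-H}$. For complex $|z|\le\rho$ we have $|p^z_\tau(x,y)|\le C$, by (10), (E4) and $P^z_\tau=P^z_{\tau-1}P^z_1$. By (9), $|p^z_\tau(x,y)|\le C\mathcal M$ for $|z|\le\rho/H$. Cauchy's estimate gives (14).

Now let $t\ge1$, $J=\lceil4H/\nu\rceil$ and $\tau=t/J$. Differentiate $P_t=P_\tau^J$. Since $R_\lambda$ commutes with the semigroup, (14) gives
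$$|\dot p_t|\le CJT^2H^3\int_0^\infty\lambda e^{-\lambda s}p_{t-\tau+s}\,ds .$$
For $s\le\nu t/2$ we have $p_{t-\tau+s}\le CHp_t$ by (13). The rest of the integral is at most $Ce^{-2H}\le Cp_t$. Hence
$$|\dot p_t|\le\mathcal Pp_t,\qquad \mathcal P:=CT^3H^6\le C\beta^{5d+12}.$$
Integrate against the initial law, and then in $z$. ∎

*Proof of (iii).* Here $\Delta\le\rho$. With $F$ and $m$ as in the proof of (i), the relative entropy is the integral over $y$ of
$$F(0)\log\frac{F(0)}{F(\Delta)}-F(0)+F(\Delta).$$
Where $F(0)\le4F(\Delta)$, this is at most $C(\Delta/\rho)^2m$ by (11).

Suppose that $F(0)>4F(\Delta)$. Then $\Delta\ge1/\mathcal P$ by (ii), and $F(0)\le C(\Delta/\rho)^2m$ by (11). By (ii), $F\le eF(\Delta)$ on the real segment $|z-\Delta|\le1/\mathcal P$. Seen from 0, in the disc $|z|<2\rho$, this segment has harmonic measure at least $c/\log\mathcal P\ge c/\log N$. The two-constants theorem gives
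$$\log\frac m{F(\Delta)}\le1+C\log N\,\log\frac m{F(0)} .$$
The function $x(1+\log(m/x))$ increases on $(0,m]$, and $\rho/\Delta\le\mathcal P$. So the integrand is at most $C(\Delta/\rho)^2m\log^2N$. Integrating over $y$ completes the proof. ∎

### A.2 Proof of Corollary 2.5

We use the original variables. For a small constant $\gamma$, the function $\mathcal V=e^{\gamma\beta|\mathbf x|^2}$ satisfies $\mathcal L\mathcal V\le e^{C\beta}-\mathcal V$, where $\mathcal L$ is either generator. The probability of leaving $B_M$ by time $t$ is therefore at most $(1+t)e^{C\beta-\gamma\beta M^2}$.

Chaining (E3) over $O(\beta)$ rescaled unit steps shows that, at a time of order one, the transition density is at least $e^{-C\beta}$ on any fixed ball. Under this drift condition, a minorisation with constant $\alpha$ on a sufficiently large sublevel set of $\mathcal V$ gives contraction by $1-c\alpha$ in a weighted total variation norm (Hairer & Mattingly, 2011). Each process is thus within $e^{-\beta}$ of its invariant law for all $t\ge t_0=e^{C\beta}$.

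Choose the constant $M$ so that leaving $B_M$ before $t_0$ has probability at most $e^{-\beta}$. Outside $B_M$, blend both pairs of coefficients into $(0,I)$ with the same cutoff, and extend them periodically. This changes $\Delta$ by at most a constant factor. Theorem 2.4(i), on a rescaled torus of side $O(M\beta)$, proves the claim for $t\le t_0$. For $t>t_0$, compare each law with its value at $t_0$. ∎

### A.3 A long tube in the torus

Both lower bounds use the rescaled torus, with $\beta\to\infty$ and $w=\log^2\beta$. Fix $M\in GL_d(\mathbb Z)$. For a small constant $c_M$, put
$$k=\lfloor c_M\beta/w\rfloor,\qquad\mathbf v=M(1,k,\dots,k^{d-1})^T,\qquad \mathbf e=\mathbf v/|\mathbf v| .$$
The line $\mathbb R\mathbf e$ projects to a closed geodesic of length $\ell=\beta|\mathbf v|\asymp\beta^d/w^{d-1}$.

The linear forms $(M^{-1}x)_{i+1}-k(M^{-1}x)_i$ vanish at $\mathbf v$. At any integer vector that is not a multiple of $\mathbf v$, one of them is a nonzero integer. Hence distinct lifts of the geodesic are at least $c\beta/k\ge3w$ apart.

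Let $r$ be the distance to the geodesic. The tube $\{r<w\}$ has Euclidean coordinates $s\in\mathbb R/\ell\mathbb Z$ and $y\perp\mathbf e$. Call $\{r\le w/2\}$ the *core*. Let $\chi$ be a fixed smooth function of $r/w$ that equals 1 on the core and is supported in the tube. Define
$$\mathcal W=-\log\sum_je^{-\rho_j},\qquad\rho_j=\sqrt{1+r_j^2},$$
where $r_j$ is the distance to the $j$-th lift. This function is periodic and constant along $\mathbf e$. Its derivatives of orders one to three are bounded, and $r/2-C\le\mathcal W\le r+1$.

**Lemma A.1.** Consider a uniformly elliptic diffusion with bounded diffusion matrix and drift $-\nabla\mathcal W+b_1$. Suppose the component of $b_1$ orthogonal to $\mathbf e$ is $o(1)$, uniformly in space. Then the invariant mass outside the core is at most $Ce^{-cw}$. Started on the geodesic, the process leaves the core by time $t$ with probability at most $C(1+t)e^{-cw}$.

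*Proof.* Average over $j$ with weights proportional to $e^{-\rho_j}$. Then $\nabla\mathcal W=\mathbb E\nabla\rho_j$ and $D^2\mathcal W=\mathbb ED^2\rho_j-\operatorname{Cov}(\nabla\rho_j)$. Also
$$|\nabla\mathcal W|^2+\operatorname{Tr}\operatorname{Cov}(\nabla\rho_j)=\mathbb E|\nabla\rho_j|^2\ge\frac{r^2}{1+r^2},\qquad|D^2\rho_j|\le\frac C{1+r}.$$
For a small constant $\gamma$, it follows that
$$Le^{\gamma\mathcal W}\le\gamma e^{\gamma\mathcal W}\Big(\frac C{1+r}-\frac{cr^2}{1+r^2}+o(1)\Big)\le C-ce^{\gamma\mathcal W}.$$
Integration against the invariant law gives the first claim, and optional stopping gives the second. ∎

### A.4 Proof of Theorem 4.1

Here $A=\Sigma/2$, and constants may depend on $\Sigma$. Some primitive integer vector is not an eigenvector of $A$. Choose $M$ with this vector as its last column. Let $\mathbf n$ be the unit vector in the direction of the part of $A\mathbf e$ orthogonal to $\mathbf e$. Put
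$$a=\mathbf e^TA\mathbf e,\qquad a_1=\mathbf e^TA\mathbf n,\qquad y_1=y\cdot\mathbf n .$$
Both $a$ and $a_1$ have positive limits as $\beta\to\infty$.

*The losses.* Let $U(s)=\cos(\omega s)$, where $\omega\ell\in2\pi\mathbb Z$ and $\omega\to1$. Let $L_0$ be the generator with loss $f_0=\mathcal W+\chi U$. In the core, it acts on functions of $s$ as $L_s=a\partial_s^2-U'\partial_s$.

Let $u'$ be the multiple of $e^{U/a}$ with average 1 over a period. Then $L_su=0$, and $\xi=2\pi u(s)/\ell$ is a well-defined angle. The functions $U'$ and $L_sU'$ have mean zero under the weight $e^{-U/a}$. So there are periodic functions $G_1,G_2$ with $G_1'=(L_sU')/u'$ and $G_2'=U'/u'$. Set
$$G=y_1G_1(s)-(\partial_{\mathbf n}\mathcal W)\,G_2(s).$$
A direct calculation in the core gives
$$u'\,\partial_sG=L_0(y_1U')-2a_1U''. \tag{15}$$
The two losses are
$$f_\pm=f_0\pm\frac B\ell\,\chi\,G\sin\xi,$$
where $B$ is a large constant. They satisfy Assumption 1, with $\Delta\le CBw/\ell\le C\beta^{-d}\log^{2d}\beta$. Lemma A.1 applies to their generators $L_\pm$ and invariant laws $\pi_\pm$.

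*Averaging.* Suppose that $F=\bar F+L_0\eta$ in the core, where $\bar F$ is a constant and $\eta$ has $C^2$-norm $O(w)$ on the tube. Let $\Psi$ be a smooth function on the circle. The identity $\int L_\pm(\chi\eta\Psi(\xi))\,d\pi_\pm=0$ and Lemma A.1 give
$$\int_{\rm core}(F-\bar F)\,\Psi(\xi)\,d\pi_\pm=O(w^2/\ell)+O(we^{-cw})=o(1). \tag{16}$$
Solving the one-dimensional Poisson equation shows that $u'^2$ and $U''$ have this form, with $\bar F$ equal to the mean under the weight $e^{-U/a}$. By (15), so does $u'\partial_sG$. Its constant is
$$-2a_1\overline{U''}=-\frac{2a_1}{a}\,\overline{U'^2}<0 .$$

Now use $\ell^2\int L_\pm(\chi\Psi(\xi))\,d\pi_\pm=0$. Since $\ell^2e^{-cw}\to0$, this reads
$$\int_{\rm core}\Big(4\pi^2au'^2\,\Psi''(\xi)\mp2\pi B\,u'\partial_sG\,\sin\xi\,\Psi'(\xi)\Big)d\pi_\pm=o(1).$$
By (16), every weak limit $\nu_\pm$ of the law of $\xi$ satisfies
$$\int\big(\Psi''\pm c_1B\sin\xi\,\Psi'\big)\,d\nu_\pm=0\qquad\text{for all smooth }\Psi,$$
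where $c_1>0$ depends only on $\Sigma$. The unique probability solution is $\nu_\pm\propto e^{\mp c_1B\cos\xi}$. For large $B$, the event $\{\cos\xi<0\}$ has probability above $0.96$ under $\nu_+$ and below $0.04$ under $\nu_-$. Hence $TV(\pi_+,\pi_-)\ge0.9$ for large $\beta$. ∎

### A.5 Proof of Theorem 4.2

Take $M=I$. We choose functions $U$, $g$ and $a$ of $s$, and set
$$A=\big(1+\chi(a-1)\big)I,\qquad f_\theta=\mathcal W+\chi\,(U+\theta g).$$
Until the process leaves the core, its coordinate $s$ is a diffusion $S_t$ with generator
$$a(\partial_s^2-V_\theta'\partial_s),\qquad V_\theta'=(U'+\theta g')/a .$$
We study this diffusion lifted to $\mathbb R$ and started at 0.

*The landscape.* A *tooth* of height $h$ is an interval on which $U$ rises from 0 to $h$ with slope 1 and returns to 0 with slope $-1$. We put $a=1$ on the rise and $a=1/2$ on the fall, and smooth all junctions over unit intervals. Thus $V_0$ rises by $h+O(1)$ and then falls by $2h+O(1)$.

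Cover the circle with $J$ teeth of height $2\log J$ and one special tooth of height $\frac32\log J$. The special tooth has a flat plateau at its top, of length between $J$ and $2J$. This is possible with $J\asymp\ell/\log\beta$.

Let $\chi_1$ be a unit-scale cutoff to the plateau. Set $g=-\chi_1\cos s$, and set $1/a=1+\frac12\chi_1\sin s$ on the plateau. Write $V_\theta=V_0+\theta\Gamma$. Then $\Gamma$ is locally constant off the plateau, and on the plateau its increments are those of $s/4$ up to $O(1)$.

We compare $\theta=0$ with $\theta=BJ^{-3/2}$, where $B$ is a large constant. Assumption 1 holds and $\Delta\le C\theta\le C\beta^{-3d/2}\log^{3d}\beta$. Lemma A.1 applies because $|U\nabla\chi|=O(\log\beta/w)$. Since $\theta J\to0$, the following estimates hold for both values of $\theta$.

*Mean and variance of a lap.* Define
$$m_\theta(y)=\int_{-\infty}^y\frac{e^{V_\theta(y)-V_\theta(x)}}{a(x)}\,dx,\qquad\phi_\theta(s)=\int_0^sm_\theta,\qquad T_\theta=\phi_\theta(\ell).$$
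The generator maps $\phi_\theta$ to 1. So $\phi_\theta(S_t)-t$ is a martingale with quadratic variation $\int_0^t2am_\theta^2$.

Let the $j$-th tooth start at $z_j$, and let $\tau_j$ be the integral of $e^{V_\theta-V_\theta(z_j)}$ over it. Then $\tau_j\asymp J^2$ for an ordinary tooth and $\tau_j\asymp J^{5/2}$ for the special one. Successive values of $V_\theta(z_j)$ decrease by at least $\frac32\log J-O(1)$. Summing geometric series gives
$$m_\theta\asymp1+e^{V_\theta-V_\theta(z_j)}\ \text{ on tooth }j,\qquad\int_{z_j}^\infty e^{V_\theta-V_\theta(z_j)}\asymp\tau_j .$$
In particular $T_\theta\asymp J^3$.

Let $\varrho'(y)=2\int_{-\infty}^ym_\theta(x)^2e^{V_\theta(y)-V_\theta(x)}dx$. The generator maps $\varrho$ to $2am_\theta^2$, and $\varrho$ increases over one lap by
$$\Xi=2\int_0^\ell m_\theta(x)^2\int_x^\infty e^{V_\theta(y)-V_\theta(x)}\,dy\,dx .$$
On the part of tooth $j$ where $V_\theta\ge V_\theta(z_j)$, the inner integral is at most $Ce^{V_\theta(z_j)-V_\theta(x)}(\tau_j+\tau_{j+1})$. The rest of the tooth has length $O(\log J)$, and there $m_\theta\asymp1$ and the inner integral is at most $C\tau_{j+1}$. Hence $\Xi\le C\sum_j\tau_j^2\le CJ^5$.

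The function $\varrho-(\Xi/T_\theta)\phi_\theta$ is periodic, with oscillation at most $2\Xi$. Therefore
$$\mathbb E\big(\phi_\theta(S_t)-t\big)^2=\mathbb E\varrho(S_t)-\varrho(0)\le\frac{\Xi t}{T_\theta}+2\Xi\le C(J^2t+J^5). \tag{17}$$

*Change of period.* From now on $\theta=BJ^{-3/2}$. In the double integral defining $T_0$, the perturbation multiplies the integrand by $e^{\theta(\Gamma(y)-\Gamma(x))}$. Only pairs for which $[x,y]$ meets a plateau are affected. They have total weight $O(J^{5/2})$, with or without the perturbation, and they satisfy $\Gamma(y)-\Gamma(x)\ge-C$.

Consider the pairs with $x$ within distance 1 of the start of the special tooth and $y$ in the second half of its plateau. They have weight of order $J^{5/2}$, and $\Gamma(y)-\Gamma(x)\ge cJ$. Using $e^v-1\ge v$, we obtain
$$T_\theta-T_0\ge c\theta J^{7/2}=cBJ^2,\qquad\int_0^\ell|m_\theta-m_0|\le CJ^{5/2}.$$
The second bound shows that $\phi_\theta/T_\theta$ and $\phi_0/T_0$ differ by $O(J^{-1/2})$ uniformly.

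*The test.* Choose $t$ so that $t/T_0-t/T_\theta=1/2$. Then $T_0/2\le t\le CJ^4/B$. The phase $\phi_0(s)/T_0$ modulo 1 is a function on the tube. By (17), under the two losses it is close to $t/T_0$ and to $t/T_0-1/2$ respectively, with mean square error at most $C/B+O(1/J)$.

For large $B$, Chebyshev's inequality shows that choosing the nearer of these two phases errs with probability at most $0.04$ under either loss. Since $t$ is polynomial in $\beta$, Lemma A.1 shows that the process leaves the core by time $t$ with probability $o(1)$. Hence $TV(p_t,p'_t)\ge0.9$ for large $\beta$. ∎
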